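# A Zero Test for Proper Mahler Systems, and Most Fitting Hypotheses for Unambiguous Balanced Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logic program over trees or strings is *balanced* if the body of each clause lists the variables of the head once each, every body atom is shorter than the head, and the variables of any one body atom occur equally often in the head. We study the inference of such programs from positive examples by hypotheses that have the fewest elements up to a size $\ell$. For unions of tree patterns, Ng and Shinohara used characteristic sets to choose $\ell$ so that these hypotheses are also minimal under inclusion. With recursion, characteristic sets have no computable size bound. We prove that for unambiguous balanced programs a suitable $\ell$ can nevertheless be computed from the number of clauses and the size of the largest example. No bound on arity, clause length or copying is assumed. The main step is an algorithm that decides polynomial identities among the power series defined by a proper system of polynomial equations $y(z)=\Phi(z,y(z),y(z^2),\ldots,y(z^m))$ over $\mathbb Q$. The system may be nonlinear and may mix multiplicatively independent exponents. If two proofs per element are allowed, no computable $\ell$ exists.

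## 1 Introduction

A tree pattern is a first-order term, and it describes the set of its ground instances. A logic program adds recursion to such descriptions. For example, the clauses

$$
start(a),\qquad start(f(x,x,y))\leftarrow start(x),start(y),\qquad start(g(x,x,x))\leftarrow start(x)
$$

require the trees substituted for the variables to belong to the language being defined. We consider *balanced* programs, in which the variables of any one body atom are copied equally often into the head. This condition holds automatically when all predicates are unary, and also when no head repeats a variable. A program is *unambiguous* if each element of its language has just one proof.

A learner that sees only positive examples must guard against hypotheses that are too large. It may ask for a language that is minimal under inclusion among those covering the examples (**MINL**). It may instead ask for a *most fitting cover*, one with the fewest elements of size at most $\ell$ (**FC**). Ng and Shinohara [12] showed that the second requirement implies the first once $\ell$ bounds the elements of suitable characteristic sets. In [13] they applied this criterion to unions of tree pattern languages, and presented that study as a step towards inferring logic programs.

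For recursive programs the criterion gives no computable $\ell$ (Theorem 3). We show that such an $\ell$ exists all the same.

1. There is a computable function $\ell(s,k)$ such that, for examples of size at most $s$ and unambiguous balanced programs of at most $k$ clauses, every most fitting cover at a size $\ell\ge\ell(s,k)$ is minimal under inclusion (Theorem 10).
2. When $k$ and the number of copies of a variable are bounded, a size linear in $s$ suffices (Theorem 5). We give no method for computing the constant.

Unambiguity cannot be dropped from the first result (Theorem 3). Because we assume it, our results do not include the overlapping unions treated in [13].

The function $\ell(s,k)$ yields the following learner, whose initial conjecture is the empty program.

> `fit`, on receiving an example $w$:
> If the current conjecture generates $w$, keep it.
> Otherwise let $s$ be the largest size of an example seen so far.
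> List the balanced programs of at most $k$ clauses that generate all the examples and in which every clause occurs in a proof of an example.
> Conjecture one whose elements of size at most $\ell(s,k)$ have the fewest proofs in total.

This learner identifies every language of an unambiguous balanced program with at most $k$ clauses. It never conjectures a proper superset of the target, although inclusion between these languages is undecidable.

Comparing nested languages by counting is an idea of Semenov [17] (see also [15]). For unambiguous context-free grammars the counting series are algebraic, so their equality is decidable. Balaji et al. [4] give recent complexity bounds. That argument covers programs without copying. For tree programs whose predicates are all unary, inclusion itself is decidable [6].

In general, copying takes us outside the algebraic series. The program above has the counting series

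$$
F(z)=z+zF(z^2)F(z)+zF(z^3).
$$

This is a nonlinear *Mahler equation* in the two bases 2 and 3. Equations of this kind also occur in Pólya's enumeration of unordered trees [14], for instance $A(z)=1+z\,(A(z)^3+3A(z)A(z^2)+2A(z^3))/6$.

Our main technical result, Theorem 9, decides all polynomial identities among the solutions of proper systems of such equations. The closest earlier results that we know of concern a single substitution. They include algorithms for linear Mahler equations [5], estimates of orders of vanishing (see [19]), and the zero test of van der Hoeven and Pogudin [7] for nonlinear equations with one substitution $z\mapsto z+O(z^2)$. We know of no earlier zero test for nonlinear systems in several bases.

As in the work of Seidl, Maneth and Kemper [16], our algorithm searches in parallel for a counterexample and for a polynomial certificate. The difficulty is to show that a certificate always exists. For this we linearize the relations among the series, a standard device in difference algebra [9], and prove a statement of Artin–Rees type about the linearized relations.

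Section 2 contains the definitions. Section 3 shows the limits of characteristic sets and the need for unambiguity. Section 4 proves the linear bound. Section 5, which does not depend on Section 4, proves the zero test and the main theorem.

## 2 Preliminaries

We write $N$ and $N^+$ for the non-negative and the positive integers, and $\subset$ for proper inclusion. We put $\max\emptyset=0$. The *order* $\operatorname{ord}f$ of a power series $f$ is the least exponent with a non-zero coefficient, and $\operatorname{ord}0=\infty$. We use Dickson's lemma: under the componentwise order, a subset of $N^d$ has finitely many minimal elements, and each of its elements lies above one of them.

### 2.1 Balanced programs

Let $\Sigma$ be a finite alphabet. A *pattern* is a non-empty string of variables and symbols of $\Sigma$. When $\Sigma$ is ranked, we regard a tree pattern as a pattern in prefix notation, so that its length is its number of nodes. An *atom* is an expression $q(\pi_1,\ldots,\pi_r)$, where $q$ is a predicate of arity $r\ge1$ and the $\pi_i$ are patterns. The *size* of a pattern is its length. The size of an atom is the total length of its arguments. We write both as $\|\cdot\|$.

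**Definition 1.** *A clause $A\leftarrow B_1,\ldots,B_n$, with $n\ge0$, is* balanced *if:*

1. *the arguments of $B_1,\ldots,B_n$ are pairwise distinct variables, and they are exactly the variables of $A$;*
2. *$\|A\|>\|B_i\|$ for every $i$;*
3. *for every $i$, all variables of $B_i$ occur the same number $m_i$ of times in $A$.*

*We call $m_i$ the* copy number *of $B_i$. A* balanced program*, or simply a* program*, is a finite set of balanced clauses.*

Clauses are taken up to renaming of variables. A *tree program* is one in which every pattern is a tree pattern. Programs are special cases of elementary formal systems [3]. A variable meant to range over all trees or all non-empty strings can be supplied with a body atom whose predicate generates them.

### 2.2 Languages and counting series

A *proof* for a predicate $q$ consists of a clause with head predicate $q$, together with a proof for the predicate of each body atom. It proves the atom obtained by substituting into the head the arguments of the atoms proved by these subproofs. The *size* of a proof is the size of the atom it proves.

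If the head has $b$ occurrences of symbols of $\Sigma$ and the subproofs have sizes $s_1,\ldots,s_n$, the proof has size $b+\sum_i m_is_i$. By condition 2 this exceeds every $s_i$. Hence the proofs of a given size are finite in number and can be listed.

We fix a unary predicate $start$. The *language* $L(\Gamma)$ of a program $\Gamma$ is the set of $w$ such that $start(w)$ has a proof. We call such a proof a proof of $w$. The program is *unambiguous* if no $w$ has two proofs. For example, a tree program is unambiguous if no two of its heads have a common instance.

Let $F_q(z)$ count the proofs for $q$ by size. Then

$$
F_q(z)=\sum z^{b}\prod_{i=1}^{n}F_{q_i}(z^{m_i}),\tag{1}
$$

where the sum runs over the clauses with head predicate $q$, and $q_i$ is the predicate of $B_i$. We write $F_\Gamma$ for $F_{start}$. If $\Gamma$ is unambiguous, $F_\Gamma$ counts the elements of $L(\Gamma)$.

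For a polynomial $P$ over $\mathbb Q$ in $z$ and indeterminates $Y_{i,m}$ ($1\le i\le n$, $m\in N^+$), and for series $y=(y_1,\ldots,y_n)$, let $P(y)$ be the result of replacing each $Y_{i,m}$ by $y_i(z^m)$.

**Definition 2.** *A* proper Mahler system *is a system $y_i=\Phi_i(y)$, $1\le i\le n$, where each $\Phi_i$ is such a polynomial, and the monomials $1,Y_{1,1},\ldots,Y_{n,1}$ have coefficient zero in it.*

If the $y_i$ have no constant terms, the coefficient of $z^t$ in $\Phi_i(y)$ depends only on coefficients of $y$ of degree less than $t$. So a proper system has exactly one solution without constant terms, and its coefficients are computable. We call it *the solution*. System (1) is proper.

### 2.3 The two notions of minimality

A *class* $\mathcal P$ of programs is always assumed closed under deleting clauses and under renaming the predicates other than $start$. A *sample* $S$ is a finite non-empty set of examples.

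**Definition 3 (after [13]).** *A* candidate *for $(\mathcal P,S,k)$ is a program $\Gamma\in\mathcal P$ of at most $k$ clauses such that $S\subseteq L(\Gamma)$ and every clause occurs in a proof of an element of $S$.*

1. *$\mathcal{FC}(\mathcal P,S,k,\ell)$ is the set of candidates whose languages have the fewest elements of size at most $\ell$.*
2. *$\mathcal{MINL}(\mathcal P,S,k)$ is the set of $\Gamma\in\mathcal P$ of at most $k$ clauses such that $S\subseteq L(\Gamma)$, and no $\Delta\in\mathcal P$ of at most $k$ clauses satisfies $S\subseteq L(\Delta)\subset L(\Gamma)$.*

The condition that every clause be used corresponds to the condition in [13] that every pattern meet the sample.

Let $\mathcal C(s,k)$ be the set of non-empty programs of at most $k$ clauses in which every clause occurs in a proof of some $w$ with $\|w\|\le s$. Their heads have size at most $s$, which also bounds the bodies, arities and copy numbers. Hence $\mathcal C(s,k)$ is finite up to renaming and can be listed.

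**Definition 4.** *Put*

$$
\ell(s,k)=\max\{\operatorname{ord}(F_\Gamma-F_\Delta)\mid \Gamma,\Delta\in\mathcal C(s,k),\ F_\Gamma\ne F_\Delta\}.
$$

*Define $\ell_\mu(s,k)$ in the same way, using only programs with copy numbers at most $\mu$.*

**Lemma 1.** *Let the elements of $S$ have size at most $s$, and let $\ell\ge\ell(s,k)$. Let $\Gamma$ be a candidate for $(\mathcal P,S,k)$ with the fewest proofs for $start$ of size at most $\ell$. Then no unambiguous $\Delta\in\mathcal P$ of at most $k$ clauses satisfies $S\subseteq L(\Delta)\subset L(\Gamma)$. If the copy numbers in $\mathcal P$ are at most $\mu$, then $\ell\ge\ell_\mu(s,k)$ suffices.*

*Proof.* Suppose that $\Delta$ exists. After deleting the clauses not used for $S$, we may assume that it is a candidate. Both programs then lie in $\mathcal C(s,k)$. Since $\Delta$ is unambiguous, $F_\Gamma-F_\Delta$ is non-zero and has no negative coefficient. Its order is at most $\ell$. So $\Delta$ has fewer proofs for $start$ of size at most $\ell$ than $\Gamma$, a contradiction. ∎

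It remains to bound $\ell_\mu(s,k)$ and to compute $\ell(s,k)$.

## 3 Characteristic sets for recursive programs

A finite set $S\subseteq L$ is a *characteristic set* for $L$ within a family of languages if every member of the family that includes $S$ includes $L$. Such sets exist for our programs. This follows from Shinohara's finite elasticity theorem [18] and a known consequence of finite elasticity (see [8]). We recall the argument.

**Proposition 2 ([18], [8]).** *Fix $k$. There are no infinite sequences of strings $w_j$ and of programs $\Gamma_j$ of at most $k$ clauses such that $w_1,\ldots,w_j\in L(\Gamma_j)$ and $w_{j+1}\notin L(\Gamma_j)$ for all $j$. Hence the language of every program has a characteristic set within the languages of programs of at most $k$ clauses.*

*Proof.* Suppose the sequences exist. Delete from $\Gamma_j$ the clauses not used for $w_1,\ldots,w_j$. At most $k$ predicates remain, so we may take all predicates from a fixed list with $k$ names of each arity.

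Choose a program $\Gamma$, possibly empty, with the most clauses among those contained in infinitely many $\Gamma_j$. Let $\Gamma\subseteq\Gamma_i$. Then $w_{i+1}\notin L(\Gamma)$. So every $\Gamma_j\supseteq\Gamma$ with $j>i$ has a clause outside $\Gamma$ whose head has size at most $\|w_{i+1}\|$. There are finitely many such clauses, so one occurs infinitely often. This contradicts the choice of $\Gamma$.

If $L$ had no characteristic set, we could build such sequences by starting with any $w_1\in L$ and choosing, in turn, $\Gamma_j$ and $w_{j+1}\in L-L(\Gamma_j)$. ∎

The next theorem uses the usual encoding of Post's correspondence problem.

**Theorem 3.** *There are a ranked alphabet and a number $k$ for which the following hold. All programs here are tree programs whose copy numbers are 1.*

1. *No algorithm, given an unambiguous $\Gamma$ of at most $k$ clauses, computes a size bound for the elements of some characteristic set of $L(\Gamma)$ within the languages of such programs.*
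2. *Let $\mathcal P$ consist of the programs in which each element has at most two proofs. No computable function $\lambda$ satisfies $\mathcal{FC}(\mathcal P,S,k,\lambda(S))\subseteq\mathcal{MINL}(\mathcal P,S,k)$ for all samples $S$.*

*Proof.* Post's problem is undecidable for instances $I$ consisting of seven pairs $(g_i,h_i)$ of binary words [10]. Use constants $e,d_1,\ldots,d_7$, unary symbols $0,1,c_1,\ldots,c_7$, and a ternary symbol $f$. Read a binary word as a chain of unary symbols. Let $\Gamma_I$ consist of the following clauses, for $1\le i\le7$:

$$
\begin{gathered}
start(f(u,x,y))\leftarrow q(u,x,y),\\
q(d_i,g_i(e),h_i(e)),\qquad q(c_i(u),g_i(x),h_i(y))\leftarrow q(u,x,y).
\end{gathered}
$$

Let $\Delta$ be the following fixed program, where $b,b'\in\{0,1\}$ and $b\neq b'$:

$$
\begin{gathered}
start(f(u,x,y))\leftarrow idx(u),ne(x,y),\\
idx(d_i),\qquad idx(c_i(u))\leftarrow idx(u),\qquad word(e),\qquad word(b(x))\leftarrow word(x),\\
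ne(b(x),b(y))\leftarrow ne(x,y),\qquad ne(b(x),b'(y))\leftarrow word(x),word(y),\\
ne(b(x),e)\leftarrow word(x),\qquad ne(e,b(x))\leftarrow word(x).
\end{gathered}
$$

Within each program no two heads have a common instance, so both are unambiguous. The predicate $ne$ holds exactly for pairs of different binary words. Thus $L(\Gamma_I)\subseteq L(\Delta)$ if and only if $I$ has no solution. Let $k$ be the number of clauses of $\Gamma_I\cup\Delta$, which does not depend on $I$.

A size bound for a characteristic set of $L(\Gamma_I)$ would reduce this inclusion to finitely many membership tests. This proves (1).

For (2), fix a characteristic set $S_0$ of $L(\Delta)$ by Proposition 2, and enlarge it within $L(\Delta)$ so that its proofs use every clause of $\Delta$. Given $I$, compute a finite $S_I\subseteq L(\Gamma_I)$ whose proofs use every clause of $\Gamma_I$. If $S_I\not\subseteq L(\Delta)$, then $I$ has a solution. Otherwise put $S=S_0\cup S_I$.

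Both $\Delta$ and $\Gamma_I\cup\Delta$ are candidates for $(\mathcal P,S,k)$, and the language of every candidate includes $L(\Delta)$. If $L(\Gamma_I)-L(\Delta)$ has no element of size at most $\lambda(S)$, then $\Gamma_I\cup\Delta$ is most fitting. It is then minimal under inclusion, so $L(\Gamma_I)\subseteq L(\Delta)$. Again finitely many membership tests decide $I$, a contradiction. ∎

## 4 A linear size bound for bounded copy numbers

We first bound the number of clauses and the copy numbers. Arities and the number of body atoms remain unrestricted. The following lemma is a compactness argument from Hilbert's basis theorem, in the manner of [1].

**Lemma 4.** *Let $H=\sum_{u\in N^d}c_u(\theta)x^u$ be a power series in $x_1,\ldots,x_d$ whose coefficients are polynomials over $\mathbb Q$ in a finite tuple $\theta$ of parameters. There is a constant $C$ such that, for all rational values of $\theta$ and all $\delta\in(N^+)^d$, the series $H(\theta;z^{\delta_1},\ldots,z^{\delta_d})$ is zero or has order at most $C\max_j\delta_j$.*

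*Proof.* Call a set of pairs $(\theta,\delta)$ *closed* if it is defined by polynomial equations. If the lemma fails, Hilbert's basis theorem gives a minimal closed set $Z$ on which no constant works. This set is non-empty.

Write $u\sim v$ if $u\cdot\delta=v\cdot\delta$ throughout $Z$. The classes $[u]$ are finite, since the $\delta_j$ are positive. Put $c_{[u]}=\sum_{v\sim u}c_v$. Let $A$ be the set of $u$ for which $c_{[u]}$ does not vanish throughout $Z$. It is non-empty, since otherwise the series would be zero throughout $Z$. Let $A_0$ be its finite set of minimal elements.

Consider the equations $c_{[u]}(\theta)=0$ for $u\in A_0$, and $u\cdot\delta=v\cdot\delta$ for $u,v\in A_0$ with $u\not\sim v$. Each of these finitely many equations defines a proper closed subset of $Z$, on which some constant works.

At any other point of $Z$, the minimum of $u\cdot\delta$ over $A$ is attained only within $A_0$. It is therefore attained on a single class, whose coefficient is non-zero. The order of the series is then $u\cdot\delta$ for some $u\in A_0$. So one constant works on all of $Z$, a contradiction. ∎

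**Theorem 5.** *For all $k$ and $\mu$ there is a constant $C$ with $\ell_\mu(s,k)\le Cs$ for all $s$. Hence $\mathcal{FC}(\mathcal P,S,k,\ell)\subseteq\mathcal{MINL}(\mathcal P,S,k)$ whenever $\mathcal P$ is a class of unambiguous balanced programs with copy numbers at most $\mu$, the elements of $S$ have size at most $s$, and $\ell\ge Cs$.*

*Proof.* Take $\Gamma,\Delta\in\mathcal C(s,k)$ with copy numbers at most $\mu$. Join their systems (1), keeping their predicates apart. There are at most $2k$ clauses and $2k$ predicates. Write $F_q=a_qz^{\beta_q}G_q$, where $a_q\ne0$ and $G_q(0)=1$. Then $\beta_q\le s$. Number the predicates in non-decreasing order of $\beta_q$.

Let clause $j$ have head predicate $q$, and let it have $e_{jrm}$ body atoms with predicate $r$ and copy number $m$. Its contribution to $G_q$ has the form $\lambda_jz^{\delta_j}U_j$, where $\lambda_j\in\mathbb Q$ and

$$
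U_j=\prod_r\prod_{m\le\mu}G_r(z^m)^{e_{jrm}}.
$$

Here $\beta_q+\delta_j$ is the least size of a proof with clause $j$ at its root, so $0\le\delta_j\le s$. If $\delta_j=0$, only predicates $r<q$ occur in $U_j$, because subproofs are strictly smaller. Comparing constant terms, we obtain

$$
G_q=1+\sum_{\delta_j=0}\lambda_j(U_j-1)+\sum_{\delta_j>0}\lambda_jz^{\delta_j}U_j,\tag{2}
$$

with both sums taken over the clauses for $q$.

The *type* of this system records the numbers of clauses and predicates, the two start predicates, the head predicate of each clause, and which $\delta_j$ vanish. For fixed $k$ there are finitely many types.

For each type, form a generic version of (2). Treat the $\lambda_j$ and $e_{jrm}$ as parameters $\theta$, keeping only $r<q$ when $\delta_j=0$. Replace each $z^{\delta_j}$ with $\delta_j>0$ by an indeterminate $x_j$. Interpret $G_r(z^m)$ by replacing every $x_j$ with $x_j^m$. Interpret powers by $G^e=\sum_{t\ge0}\binom et(G-1)^t$.

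For series with constant terms 1, the part of total degree $t\ge1$ on the right depends only on parts of lower degree and on the degree $t$ parts of the $G_r$ with $r<q$. So the generic system has a unique solution with constant terms 1, and its coefficients are polynomials in $\theta$. The same induction shows that (2) has a unique solution with constant terms 1. Substituting the actual parameters and $x_j=z^{\delta_j}$ into the generic solution therefore gives the actual $G_q$.

If $F_\Gamma$ and $F_\Delta$ have different lowest terms, their difference has order at most $s$. Otherwise apply Lemma 4 to the difference of the two generic start series. It shows that $F_\Gamma-F_\Delta$ is zero or has order at most $s+C's$, where $C'$ depends only on the type and on $\mu$. This proves the bound, and Lemma 1 gives the inclusion. ∎

## 5 A computable size bound for arbitrary copy numbers

We now drop the bound on the copy numbers and treat $k$ as part of the input. To compute $\ell(s,k)$ we must recognize when two counting series are equal.

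Fix a proper Mahler system with solution $y=(y_1,\ldots,y_n)$, and a polynomial $P$ to be tested. Let $\Pi$ be a finite non-empty set of primes containing the prime factors of every $m$ for which some $Y_{i,m}$ occurs in the system or in $P$. Let $M$ be the set of products of primes from $\Pi$, including 1. For $m\in M$, let $\deg m$ be its number of prime factors, counted with multiplicity. Put

$$
R=\mathbb Q[z,\ Y_{i,m}\mid 1\le i\le n,\ m\in M],\qquad E_i=Y_{i,1}-\Phi_i.
$$

Thus $E_i(y)=0$. For $u\in M$, let $\sigma_u$ be the endomorphism of $R$ with $z\mapsto z^u$ and $Y_{i,m}\mapsto Y_{i,um}$. For any $U\in R$, the series $(\sigma_uU)(y)$ is obtained from $U(y)$ by replacing $z$ with $z^u$.

**Definition 5.** *A* certificate *for $P$ consists of polynomials $P_1=P,P_2,\ldots,P_h$ and $Q$ in $R$, a number $\nu\in N$, and polynomials $A_{ji},B_{jpl}\in R$, such that:*

(C1) *for every $j$, the following identity holds in $R$:*

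$$
QP_j=\sum_{i=1}^nA_{ji}E_i+\sum_{p\in\Pi}\sum_{l=1}^hB_{jpl}\,\sigma_pP_l;
$$

(C2) *$\operatorname{ord}Q(y)=\nu$, and $\operatorname{ord}P_j(y)>\nu$ for every $j$.*

Both conditions can be checked, the second from finitely many coefficients of $y$.

**Lemma 6.** *If $P$ has a certificate, then $P(y)=0$.*

*Proof.* Suppose that $v=\min_j\operatorname{ord}P_j(y)$ is finite, and choose $j$ attaining it. Evaluate (C1) at $y$. The left side has order $\nu+v$. The right side has order at least $2v$, because $E_i(y)=0$ and $\sigma_p$ multiplies orders by $p$. Hence $v\le\nu$, contrary to (C2). ∎

For the converse we study all the relations among the series $y_i(z^m)$. Let $R_t$ be the subring of $R$ generated over $\mathbb Q$ by $z$ and the finitely many $Y_{i,m}$ with $\deg m\le t$. Put

$$
I_t=\{U\in R_t\mid U(y)=0\}.
$$

Choose $c\ge1$ with $E_1,\ldots,E_n\in R_c$. We shall show that for large $t$, up to a multiplier that does not vanish at $y$, every relation in $I_t$ follows from the $E_i$ and the shifted relations $\sigma_pI_{t-1}$. We first prove this for the gradients of the relations.

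Let $K=\bigcup_{d\ge1}\mathbb Q((z^{1/d}))$ be the field of Puiseux series over $\mathbb Q$. Replacing $z$ by $z^u$ is an automorphism of $K$, which we also call $\sigma_u$. Let $V$ be the $K$-vector space with basis $\mathbf e_{i,m}$, for $1\le i\le n$ and $m\in M$. Define an additive map on $V$ by $\sigma_u(f\mathbf e_{i,m})=\sigma_u(f)\mathbf e_{i,um}$. Since $\sigma_u$ is surjective on $K$, this map sends subspaces to subspaces. For $U\in R$ put

$$
\nabla U=\sum_{i,m}\frac{\partial U}{\partial Y_{i,m}}(y)\,\mathbf e_{i,m}.
$$

Then $\nabla(\sigma_uU)=\sigma_u(\nabla U)$. Let $W_t$ be the $K$-span of $\{\nabla U\mid U\in I_t\}$. We have

$$
W_t\subseteq W_{t+1},\qquad \sigma_uW_t\subseteq W_{t+\deg u}.\tag{3}
$$

For $t\ge c$, define the subspace

$$
T_t=\sum_{i=1}^nK\,\nabla E_i+\sum_{p\in\Pi}\sigma_pW_{t-1}\ \subseteq\ W_t.
$$

**Lemma 7.** *For all sufficiently large $t$, $T_t=W_t$.*

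*Proof.* Order the indices $(i,m)$ first by the integer $m$ and then by $i$. This is a well-order, and it is preserved when the second components are multiplied by a common $u$. The *degree* of the index $(i,m)$ is $\deg m$.

Let $\rho$ be a non-zero vector in $\bigcup_tW_t$. Its *leading index* $(i,m)$ is the largest index at which it has a non-zero coordinate. Let $lo(\rho)$ be the least degree of an index at which it has a non-zero coordinate. Let $hi(\rho)$ be the least $t$ with $\rho\in W_t$. Then $lo(\rho)\le\deg m\le hi(\rho)$. The *signature* of $\rho$ is

$$
\bigl(i,\ m,\ \deg m-lo(\rho),\ hi(\rho)-\deg m\bigr).
$$

Compare signatures by equality in the first component, divisibility in the second, and $\le$ in the last two. For each $i$ this is the componentwise order on $N^{card(\Pi)+2}$. By Dickson's lemma, only finitely many of the signatures that occur are minimal. Choose $a\ge1$ greater than $\deg m$ for the second component $m$ of every minimal signature. Let $t\ge a+c$.

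*Step 1: if $\rho\in W_t$ vanishes at all indices of degree less than $a$, then $\rho\in T_t$.*

We may assume $\rho\ne0$, and we use induction on the leading index. Let $\rho$ have signature $(i,m,\alpha,\beta)$. Choose $\rho'$ with a minimal signature $(i,m',\alpha',\beta')$ below it. Since $\deg m'<a\le\deg m$, the quotient $u=m/m'$ has a prime factor $p\in\Pi$.

The vector $\sigma_u\rho'$ has leading index $(i,m)$. Its non-zero coordinates lie at indices of degree at least

$$
lo(\rho')+\deg u=\deg m-\alpha'\ \ge\ \deg m-\alpha=lo(\rho)\ \ge\ a.
$$

Moreover,

$$
hi(\rho')+\deg u=\deg m+\beta'\ \le\ \deg m+\beta=hi(\rho)\ \le\ t.
$$

By (3), $\sigma_{u/p}\rho'\in W_{t-1}$, and so $\sigma_u\rho'\in\sigma_pW_{t-1}\subseteq T_t$.

Subtract from $\rho$ the multiple of $\sigma_u\rho'$ that cancels its leading coordinate. The result lies in $W_t$ and vanishes at all indices of degree less than $a$. It is zero or has a smaller leading index, so it lies in $T_t$. Hence $\rho\in T_t$.

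*Step 2: every $\rho\in W_t$ is congruent modulo $T_t$ to a vector as in Step 1.*

Since the system is proper, the matrix $J=\bigl((\partial E_i/\partial Y_{j,1})(y)\bigr)_{i,j}$ is the identity modulo $z$. So $J$ is invertible over $K$.

Let $\deg m<a$. The vectors $\sigma_m\nabla E_1,\ldots,\sigma_m\nabla E_n$ lie in $T_t$. For $m=1$ this holds by definition. For $m\ne1$ it follows from (3), because $c+\deg m\le t$. These vectors have non-zero coordinates only at indices $(j,m'')$ with $m\mid m''$. Their coordinates at $(1,m),\ldots,(n,m)$ form the invertible matrix $\sigma_mJ$.

Go through the finitely many $m$ with $\deg m<a$ in increasing order. For each, subtract a combination of these vectors that clears the coordinates of $\rho$ at $(1,m),\ldots,(n,m)$. No coordinate cleared earlier is changed. This proves Step 2, and with it the lemma. ∎

We now pass from the gradients back to the relations.

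**Lemma 8.** *If $P(y)=0$, then $P$ has a certificate.*

*Proof.* Choose $t\ge c$ such that $P\in R_t$ and $T_t=W_t$. By Hilbert's basis theorem, the ideal $I_t$ of $R_t$ has generators $P_1,\ldots,P_h$, and we may take $P_1=P$. Put

$$
\mathcal G=\{E_1,\ldots,E_n\}\cup\bigcup_{p\in\Pi}\sigma_pI_{t-1}\ \subseteq\ I_t.
$$

The gradients of the elements of $\mathcal G$ span $T_t=W_t$ over $K$.

Let $\mathcal A$ be the polynomial ring over $\mathbb Q(z)$ in the $Y_{i,m}$ with $\deg m\le t$, and let $D$ be the number of these indeterminates. Evaluation at $y$ maps $\mathcal A$ into $K$. Its kernel $\mathfrak p$ is a prime ideal, generated by $I_t$. Let $\mathfrak m$ be the maximal ideal of the local ring $\mathcal A_{\mathfrak p}$, and identify the residue field $\kappa$ with a subfield of $K$. Let $\tau$ be the transcendence degree of $\kappa$ over $\mathbb Q(z)$.

We use three standard facts [11, §§5, 19, 25, 26].

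- The ring $\mathcal A_{\mathfrak p}$ is regular of dimension $D-\tau$, so $\dim_\kappa\mathfrak m/\mathfrak m^2=D-\tau$.
- The conormal sequence $\mathfrak m/\mathfrak m^2\xrightarrow{\ \nabla\ }\kappa^D\to\Omega_{\kappa/\mathbb Q(z)}\to0$ is exact.
- In characteristic zero, $\dim_\kappa\Omega_{\kappa/\mathbb Q(z)}=\tau$.

Comparing dimensions shows that $\nabla$ is injective on $\mathfrak m/\mathfrak m^2$.

Each $\nabla P_j$ is a $K$-linear combination of gradients of elements of $\mathcal G$. All these vectors lie in $\kappa^D$, so it is also a $\kappa$-linear combination of them. By injectivity, $\mathcal G$ spans $\mathfrak m/\mathfrak m^2$. By Nakayama's lemma, $\mathcal G$ generates $\mathfrak m$.

Express each $P_j$ in terms of $\mathcal G$ in $\mathcal A_{\mathfrak p}$, and clear all denominators, including those in $\mathbb Q[z]$. We obtain a single $Q\in R_t$ with $Q(y)\ne0$ such that every $QP_j$ lies in the ideal of $R_t$ generated by $\mathcal G$. Since $I_{t-1}\subseteq I_t$, every element of $\sigma_pI_{t-1}$ is an $R$-linear combination of $\sigma_pP_1,\ldots,\sigma_pP_h$. This gives (C1). Condition (C2) holds with $\nu=\operatorname{ord}Q(y)$, since every $P_j(y)$ is zero. ∎

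**Theorem 9.** *There is an algorithm that, given a proper Mahler system over $\mathbb Q$ with solution $y$, and a polynomial $P$ over $\mathbb Q$ in $z$ and the $Y_{i,m}$, decides whether $P(y)=0$.*

*Proof.* Enumerate all tuples of the form required in Definition 5, and run the following stages for $j=0,1,2,\ldots$

> stage $j$:
> If the coefficient of $z^j$ in $P(y)$ is non-zero, output "non-zero".
> If the $j$-th tuple is a certificate for $P$, output "zero".

The answer is correct by Lemma 6. If $P(y)\ne0$, the first test eventually succeeds. If $P(y)=0$, the second does, by Lemma 8. ∎

The algorithm does not have to construct the ideals $I_t$ or the number $a$. They serve only to prove that it halts.

**Corollary 1.** *For unambiguous balanced programs the following are decidable:*

1. *whether $L(\Gamma)=L(\Delta)$, given that $L(\Gamma)\subseteq L(\Delta)$;*
2. *whether a given regular set $L_0$ of strings is included in $L(\Gamma)$, and whether it equals $L(\Gamma)$.*

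*Proof.* For (1), test whether $F_\Gamma=F_\Delta$.

For (2), take a finite monoid recognizing $L_0$. Annotate each predicate with the monoid values of its arguments, using one copy of each clause for every assignment of values to its variables. Every proof has exactly one annotation. So the series $F$ counting $L(\Gamma)\cap L_0$ is a sum of components of the solution of a proper system. The counting series of $L_0$ is a computable quotient $u(z)/v(z)$ of polynomials. Now $L_0\subseteq L(\Gamma)$ if and only if $vF-u=0$, and $L(\Gamma)\subseteq L_0$ if and only if $F=F_\Gamma$. ∎

We can now prove the main theorem.

**Theorem 10.** *The function $\ell(s,k)$ is computable. Moreover:*

1. *Let $\mathcal P$ be any class of unambiguous balanced programs, and let the elements of the sample $S$ have size at most $s$. For all $k$ and all $\ell\ge\ell(s,k)$,*
$$
\mathcal{FC}(\mathcal P,S,k,\ell)\subseteq\mathcal{MINL}(\mathcal P,S,k).
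$$
2. *If in addition membership in $\mathcal P$ is decidable, then a program belonging to both sets can be computed whenever some member of $\mathcal P$ with at most $k$ clauses covers $S$.*
3. *The learner `fit` is computable, uniformly in $k$. From any enumeration of a non-empty language of an unambiguous balanced program with at most $k$ clauses, it converges to a program for that language. None of its conjectures, which may be ambiguous programs, generates a proper superset of the target.*

*Proof.* List $\mathcal C(s,k)$. For each pair $\Gamma,\Delta$, join the two systems (1) and use Theorem 9 to decide whether $F_\Gamma=F_\Delta$. If the series differ, expand them until the first difference appears. This computes $\ell(s,k)$.

In an unambiguous program, counting proofs for $start$ is the same as counting elements. So (1) follows from Lemma 1. For (2), list the candidates and count their elements of size at most $\ell$. A candidate exists, since we can delete the unused clauses of any cover.

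For (3), apply Lemma 1 with $\mathcal P$ the class of all balanced programs. The target program, without its unused clauses, is always a candidate. So the learner always finds a conjecture, and by Lemma 1 its language does not properly include the target.

If the conjecture changed infinitely often, the examples causing the changes and the resulting conjectures would contradict Proposition 2. So there is a final conjecture. Its language contains every example, and therefore equals the target. ∎

## 6 Conclusions

For unambiguous balanced programs, counting up to a computable size gives hypotheses that are minimal in the sense of both **FC** and **MINL**. This holds even though inclusion is undecidable and characteristic sets have no computable size bound. The zero test behind it applies to every proper Mahler system over $\mathbb Q$, whether or not it comes from a program.

Two questions remain open. The first is quantitative: our proof gives no explicit bound on $\ell(s,k)$ or on the running time of the zero test. The second is whether condition 3 of Definition 1 can be removed. Clauses such as $q(f(x,y),g(y))\leftarrow q(x,y)$ lead to series in several variables and to substitutions that need not commute, whereas the use of Dickson's lemma in Lemma 7 depends on commutativity.
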